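# The Price of Key Errors in Quantum Encrypted Control with Distributed Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

In quantum encrypted control, a controller without keys evaluates a feedback law on ciphertexts, and the actuator decrypts with keys that may contain errors. We determine to leading order what these errors cost. The setting has $n$ separate sensors with independent measurements. Each shares with the actuator an independent key of unlimited length, already measured into classical bits, and the two copies disagree independently in each bit with probability $p$.

For i.i.d. Gaussian measurements and equal gains, every perfectly secret scheme that delivers the control input with $w$ bits of accuracy must exchange at least $n\theta w$ bits per step with the actuator, where $\theta=4p(1-p)/(1-2p)^2$. With identical keys, or without secrecy, about $w$ bits suffice for every $n$. The bound allows interaction, provided that each sensor's secrecy survives exposure of the other keys. If reconciliation is amortized over a long horizon and each sensor may leak $L$ bits per step, then for $w\ge1$ the optimal rate is $w+n\theta(w-w_0(L))^+$, with $w_0$ explicit, up to $(1+n\theta)(\log_2w+17)$.

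For one-way, perfectly secret schemes with fresh keys at each step, we deduce a floor on the LQG cost. We also exhibit plants with multiplicative noise that such schemes can stabilize over an $R$-bit link only if $p<R/(4n)$.

## 1 Introduction

Encrypted control lets an untrusted device close a feedback loop without seeing the signals in it [2, 3]. Most designs use public-key homomorphic encryption, so their security is computational. Quantum key distribution offers a route to unconditional security [4].

Ren, Quevedo, Sukkarieh and Shi [1] proposed an architecture, QEC, in which the sensor and actuator obtain keys by measuring entangled pairs and the controller holds no key. It has since been extended to predictive control [5]. Imperfect pairs make the two keys differ. The authors of [1] note that one wrong key bit ruins a public-key scheme, and they give a sufficient condition for their own realization to remain stable under key errors. Their goal is to overcome what they call the *confidentiality–robustness–efficiency trilemma*.

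In that realization, each of the $n$ state coordinates is encrypted under its own key block. The controller returns $n$ ciphertexts, and the actuator decrypts and adds them. With identical keys this is unnecessary, because additive one-time pads let the controller return a single ciphertext with perfect secrecy [6]. It is therefore natural to ask whether a controller can aggregate its inputs, learn nothing about them, and still tolerate key errors.

In this paper, we show that with separate sensors it cannot, and we find the trade-off to leading order. Efficiency is measured by the number of bits that the actuator receives and sends. The main contributions are as follows.

1. We prove a lower bound for independent measurements with arbitrary densities of finite variance and entropy, and arbitrary gains. It holds for every key length and number of rounds, with leakage measured as in Definition 2 (Theorem 1).
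2. For i.i.d. Gaussian measurements and equal gains, we construct a one-way realization that matches the leading term over long horizons (Theorems 2 and 3). Under perfect secrecy, the optimal rate is asymptotic to $(1+n\theta)w$ as $w\to\infty$, uniformly in $n$ and $p$.
3. For plants with Gaussian disturbances, we derive limits on closed-loop cost and stability that hold for every one-way, perfectly secret realization with fresh keys (Theorem 4).

Several lines of earlier work are close. Secure summation with leakage is studied in [7], with exactly shared randomness. Agreeing on one secret bit from an unlimited supply of our noisy keys is known to cost $\theta$ bits of communication [8, 9]. This suggests the answer $n\theta w$ but does not prove it. The actuator needs no individual key, only a sum, and for large $n$ the permitted error in that sum far exceeds any one sensor's contribution.

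The same obstacle arises in the Gap-Hamming problem [10, 11], whose lower bounds concern particular joint distributions, whereas a cipher designer can choose the distribution. The gap-majority lemmas [12, 13] treat general distributions by decomposing a conditional variance, and our Lemma 2 is a decomposition of that kind. Those lemmas lose an additive constant per coordinate, while $\theta w$ can be arbitrarily small. The main new step here is an entropy inequality for a single sensor, Lemma 3, which has no such loss under perfect secrecy.

Section 2 defines the problem. Section 3 states the lower bound, Section 4 gives the realization, and Section 5 combines them. Section 6 treats the closed loop, Section 7 evaluates the bound, and Section 8 concludes. The proofs are in the Appendices.

**Notations:** Logarithms are to base 2, $a^+=\max\{a,0\}$, and $\log^+a=(\log a)^+$. We write $H$, $h$ and $I$ for entropy, differential entropy and mutual information, and $h_2$ for the binary entropy function. The entropy power of $Z\in\mathbb R^T$ is $2^{2h(Z)/T}/(2\pi e)$. Subscripts such as $<i$ and $\ne i$ denote the corresponding tuples.

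## 2 Preliminaries and Problem Definition

### 2.1 Networked Systems and Quantum Keys

We wish to implement the control law
$$u(t)=\mathbf K\mathbf x(t)=\sum_{i=1}^nK_ix_i(t),\qquad t=1,\dots,T.$$
Sensor $i$ observes only $x_i=(x_i(1),\dots,x_i(T))$. The gain $\mathbf K$ may be known to everyone. Separation of the sensors is essential, since a sensor that knew $\mathbf x$ and $\mathbf K$ could encrypt $\mathbf K\mathbf x$ itself.

**Assumption 1 (Keys).** Sensor $i$ holds a uniform key $S_i\in\{0,1\}^k$, and the actuator holds $\hat S_i=S_i\oplus E_i$. The bits of $E_i$ are i.i.d. Bernoulli$(p)$, with $0<p<1/2$. All the $S_i$ and $E_i$ are independent. The designer chooses $k$ freely.

This is the key-error model of [1] with unbiased bits. It results from measuring copies of $a|00\rangle+b|01\rangle+c|10\rangle+d|11\rangle$ in the computational basis, when $|a|=|d|$ and $|b|^2=|c|^2=p/2$. Throughout, we write
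$$\eta=(1-2p)^2,\qquad \epsilon=1-\eta=4p(1-p),\qquad \theta=\epsilon/\eta .$$
Note that $1+\theta=1/\eta$ and $\theta\ge4p$.

**Assumption 2 (Measurements).** The vectors $x_1,\dots,x_n$ are independent of each other and of the keys. Each has finite second moments and finite differential entropy.

Section 6 obtains this independence in closed loop by conditioning on the past.

### 2.2 Encrypted Realizations

Let $X_i$ consist of $x_i$, $S_i$ and the private coins of sensor $i$. The actuator holds $\hat S=(\hat S_1,\dots,\hat S_n)$ and private coins $\Xi$. All parties see public coins $\Omega$, which include any coins of the controller. The coins are independent of each other, of the keys and of the measurements.

**Definition 1.** A *realization* consists of finitely many rounds of the following form.

1. Each sensor sends the controller a ciphertext, computed from $X_i$, $\Omega$ and the actuator's earlier replies.
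2. The controller sends the actuator a discrete message, computed from $\Omega$ and everything it has received.
3. The actuator may broadcast a discrete reply, computed from everything it holds or has received.

At the end, the actuator outputs $u(1),\dots,u(T)$. We write $C_i$ for all ciphertexts of sensor $i$, and $\Pi$ for all messages and replies. A realization without replies is *one-way*.

Ciphertext size and computation are unrestricted. Any key reconciliation takes place within these rounds. The realizations in [1] are one-way with $T=1$.

### 2.3 The Confidentiality–Robustness–Efficiency Trilemma

**Definition 2.** A realization has *rate* $R$, *error* $D$ and *leakage* $L$ if
$$H(\Pi\mid\Omega)\le TR,\qquad \sum_{t=1}^T\mathsf E\big(u(t)-\mathbf K\mathbf x(t)\big)^2\le TD,$$
and
$$I\big(x_i;\,\Omega,\Pi,C_i,X_{\ne i},\hat S_{\ne i}\big)\le TL\quad\text{for every }i. \tag{1}$$
It is *perfectly secret* if $L=0$.

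The rate condition holds whenever the actuator receives and sends a total of $TR$ bits. Condition (1) limits what the controller learns about one sensor, even if all other measurements and keys are exposed. For one-way realizations, it reduces to the usual condition $I(x_i;C_i\mid\Omega)\le TL$.

In the *standard problem*, $K_i=1$ and the $x_i(t)$ are i.i.d. standard Gaussian. The control input then has variance $n$, and a realization has *accuracy* $w$ if its error is $D=n4^{-w}$. Let $R^\ast(n,p,w,L)$ be the infimum of the rates, over all $T$ and $k$, of realizations with accuracy $w$ and leakage $L$. The three sides of the trilemma are thus $L$, $p$ and $R^\ast$.

## 3 A Lower Bound for All Realizations

Define
$$w_0(L)=\frac12\log\Big(1+\frac{4^L-1}{4p(1-p)}\Big)$$
and
$$\psi(L)=\inf_{\mu>0}\Big\{(1+\mu)L+\frac12\int_0^1\log\Big(1+\frac1{\theta(\mu+t)}\Big)dt\Big\}.$$
Appendix A shows that
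$$\psi(0)=\lim_{L\to0}\psi(L)=0,\qquad L\le\psi(L)\le w_0(L)+\log e. \tag{2}$$

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. For $K_i\neq0$, let $N_i$ be the entropy power of $K_ix_i$. For every realization with rate $R$, error $D$ and leakage $L$, there are $D_i\ge0$ with $\sum_iD_i\le D$ such that*
$$R\ \ge\ \theta\sum_{i:K_i\ne0}\Big[\frac12\log\frac{N_i}{D_i}-\psi(L)\Big]^+ .$$

The proof is in Appendix A. Its idea is that the actuator's estimation error splits exactly into $n$ orthogonal terms. The $i$-th term measures how well $K_ix_i$ is approximated by a difference of two quantities. Given a common transcript, one is computed from the key $\hat S_i$ and the other from the ciphertext $C_i$. If these quantities vary little, the transcript must carry information about $x_i$. If they vary widely, their closeness is a form of key agreement. Either way, communication is required.

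In the standard problem $N_i=1$, so Jensen's inequality gives the following.

**Corollary 1.** *In the standard problem, every perfectly secret realization with accuracy $w>0$ satisfies*
$$R\ge n\theta w,\qquad\text{and hence}\qquad p\le\frac{R}{4nw}.$$

A rate that is independent of $n$ therefore tolerates only $p=O(1/n)$, however many entangled pairs are consumed.

## 4 An Algorithmic Realization

### 4.1 Hybrid Pads

We use the known cost of key agreement [8, 9], in a form with exact secrecy. Appendix B includes a proof.

**Lemma 1.** *Let $\theta'>\theta$ and $\zeta>0$. For all large $\ell$, a sensor can compute from a sufficiently long key a helper string of at most $\theta'\ell$ bits, together with $\ell$ uniform bits that are independent of that string. From the helper string and its own key, the actuator recovers the $\ell$ bits with probability at least $1-\zeta$.*

Call these $\ell$ bits *reconciled*, and call other, unused key bits *raw*. As in [1], we give key bits binary weights, so that errors in low-order digits do little harm. Only the high-order digits will be reconciled.

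A *hybrid pad* of range $\rho$ and depth $b$ is $m=\rho\sum_{j\ge1}2^{-j}\pi_j$. Its first $b$ digits are reconciled, its next $b'=\lceil\frac12\log(1/p)\rceil$ digits are raw, and the rest are private fair coins. It is therefore uniform on $[0,\rho]$.

The actuator forms $\hat m$ from its copies of the digits, replacing each private digit by $1/2$. If it is given the true reconciled digits, then $m-\hat m$ is symmetric and
$$\mathsf E(m-\hat m)^2\le\rho^24^{-b}\big(p/3+4^{-b'}/12\big)\le p\rho^24^{-b}. \tag{3}$$

### 4.2 The Realization

> **Hybrid-Pad Realization**
>
> The sensors are divided into groups. A group of size $d$ uses the modulus $M=20\sqrt{dw}$. At each step, each sensor draws a fresh mask $m_i$.
>
> *Case 1: $4^L-1\le\epsilon$.* Use as few groups as possible, each of size at most $\lceil w/\theta\rceil$. A mask is one hybrid pad of range $M$ and depth $b=\lceil\log^+(6\sqrt p\,M2^w)\rceil$.
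>
> *Case 2: $4^L-1>\epsilon$.* Use a single group. A mask is the sum of three independent hybrid pads of range $\rho=\sqrt{5/(4^L-1)}$ and depth $b=\lceil\log^+(\sqrt{108p}\,\rho2^w)\rceil$. The sum of their reconciled parts is sampled directly from reconciled bits, as described in Appendix B.
>
> (i) **Encryption:** Sensor $i$ sends $x_i(t)+m_i \bmod M$.
>
> (ii) **Control law:** For each group, the controller adds the ciphertexts modulo $M$. It quantizes the sum uniformly on this circle, with a public subtractive dither, to $c=\lceil w+\log(20\sqrt{3w})\rceil$ bits.
>
> (iii) **Decryption:** For each group, the actuator subtracts $\sum_i\hat m_i$ and reduces the result to $[-M/2,M/2)$. It adds these values over the groups.

The helper strings do not depend on the measurements. The controller forwards them at the start, and they count toward the rate. Each $u(t)$ is then produced at time $t$.

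**Theorem 2.** *Consider the standard problem with $w\ge1$ and $L\ge0$. For all large $T$, the Hybrid-Pad Realization is one-way and has accuracy $w$, leakage $L$, and rate at most*
$$w+n\theta\big(w-w_0(L)\big)^++(1+n\theta)(\log w+17).$$

The proof is in Appendix B. Its error analysis also covers two simpler situations.

- With identical keys, or with no masks, a single group suffices. The rate is then $c\le w+\frac12\log w+7$ for every $n$.
- If $14400\,pw4^w\le1$, then Case 1 with groups of size at most $\lfloor(14400\,pw4^w)^{-1}\rfloor$ has $b=0$. For fixed $w$, this gives perfect secrecy at rate $O(1+np)$, with $T=1$ and no reconciliation.

## 5 Confidentiality, Robustness and Efficiency Trade-off

**Theorem 3.** *In the standard problem, for all $n\ge1$, $0<p<1/2$, $w\ge1$ and $L\ge0$,*
$$\Big|R^\ast(n,p,w,L)-w-n\theta\big(w-w_0(L)\big)^+\Big|\le(1+n\theta)(\log w+17).$$
*In particular, as $w\to\infty$, uniformly in $n$ and $p$,*
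$$R^\ast(n,p,w,0)\sim\Big(1+n\,\frac{4p(1-p)}{(1-2p)^2}\Big)w .$$

The proof is in Appendix C. To leading order, the control input itself costs $w$ bits. Leakage $L$ pays for the first $w_0(L)$ bits of accuracy, and each further bit costs an additional $\theta$ bits per sensor. Because the realization in Theorem 2 is one-way, interaction does not improve the leading term.

## 6 Performance and Stability under Key Errors

Consider the plant
$$\mathbf x(t+1)=\mathbf A\mathbf x(t)+\mathbf Bu(t)+s(t)\mathbf v(t),\qquad\mathbf B\in\mathbb R^n\setminus\{0\},$$
with $\mathbf x(0)$ fixed. The scalar $s(t)$ is determined by the history up to and including $u(t)$. The disturbance $\mathbf v(t)\sim\mathcal N(0,\mathbf I_n)$ is independent of that history.

**Assumption 3 (Fresh keys).** At each step, the loop uses a one-way realization with $T=1$, fresh coins, fresh keys satisfying Assumption 1, and a message taking at most $2^R$ values. Given the public coins, the law of each ciphertext does not depend on its plaintext. The realization may be chosen as any function of the previous history.

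The last clause allows time-varying and zooming quantizers.

Let $\mathbf Q\succeq0$ and $\gamma\ge0$. Suppose that $\mathbf P\succeq0$ solves the Riccati equation
$$\mathbf P=\mathbf Q+\mathbf A^\top\mathbf P\mathbf A-\Upsilon\mathbf K^\top\mathbf K,\qquad \Upsilon=\gamma+\mathbf B^\top\mathbf P\mathbf B>0,\qquad\mathbf K=-\mathbf B^\top\mathbf P\mathbf A/\Upsilon .$$
With sums over the indices for which $K_i\ne0$, define
$$\mathcal D_{\mathbf K}(R)=\inf\Big\{\sum_iD_i:\ D_i>0,\ \ \frac\theta2\sum_i\log^+\frac{K_i^2}{D_i}\le R\Big\}.$$
If all $|K_i|$ are equal, then $\mathcal D_{\mathbf K}(R)=\|\mathbf K\|^24^{-R/(n\theta)}$.

**Theorem 4.** *Suppose that Assumption 3 holds, and let $\sigma>0$.*

*(i) If $s(t)=\sigma$ and $\sup_t\mathsf E\|\mathbf x(t)\|^2<\infty$, then*
$$\liminf_{\tau\to\infty}\frac1\tau\sum_{t<\tau}\mathsf E\big(\mathbf x(t)^\top\mathbf Q\mathbf x(t)+\gamma u(t)^2\big)\ge\sigma^2\big(\operatorname{tr}\mathbf P+\Upsilon\mathcal D_{\mathbf K}(R)\big).$$

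*(ii) Let $\gamma=0$, $s(t)^2=\sigma^2\mathbf x(t)^\top\mathbf Q\mathbf x(t)$ and $s(0)\ne0$. If $\mathsf E\|\mathbf x(t)\|^2$ is finite and tends to zero, then*
$$\sigma^2\big(\operatorname{tr}\mathbf P+\Upsilon\mathcal D_{\mathbf K}(R)\big)<1 .$$

The proof is in Appendix D. In part (i), $\sigma^2\operatorname{tr}\mathbf P$ is the optimal unencrypted cost when $\mathbf K$ is stabilizing. With equal gains and $R=o(n\theta)$, the excess cost is at least $(1-o(1))\sigma^2\Upsilon\|\mathbf K\|^2$. Asymptotically, this is the penalty for ignoring the current measurement altogether.

**Corollary 2.** *Let $\mathbf B=n^{-1/2}(1,\dots,1)^\top$, $\mathbf A=2\mathbf B\mathbf B^\top$, $s(t)=\mathbf B^\top\mathbf x(t)/\sqrt2$ and $s(0)\ne0$. The law $u=-2\mathbf B^\top\mathbf x$ stabilizes this plant in mean square for every $n$. A loop satisfying Assumption 3 can do so only if $R>n\theta$, and hence only if $p<R/(4n)$.*

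*Proof.* Under the stated law, $\mathsf Es(t)^2$ halves at each step and $\mathsf E\|\mathbf x(t+1)\|^2=n\,\mathsf Es(t)^2$. For the second claim, apply Theorem 4(ii) with $\mathbf P=\mathbf Q=\mathbf B\mathbf B^\top$, $\Upsilon=1$, $\mathbf K=-2\mathbf B^\top$ and $\sigma^2=1/2$. It gives $1+4\cdot4^{-R/(n\theta)}<2$. ∎

## 7 Numerical Illustration

Take the standard problem with $n=1000$ and $w=10$. With identical keys, $c=17$ bits per step suffice for perfect secrecy. The table evaluates the lower bound of Corollary 1. The value $p=0.025$ is the stability threshold reported for the example in [1].

| Key error rate $p$ | 0.001 | 0.01 | 0.025 | 0.05 | 0.11 |
|---|---|---|---|---|---|
| $\theta$ | 0.0040 | 0.0412 | 0.1080 | 0.2346 | 0.6437 |
| Bits per step, at least | 40 | 412 | 1080 | 2345 | 6436 |

## 8 Conclusions

For separate sensors and information-theoretic confidentiality, the trilemma posed in [1] holds when efficiency is measured by communication with the actuator. In the standard problem, any two of perfect secrecy, a fixed positive key error rate and a rate independent of $n$ are attainable, but all three are not. Theorem 3 gives the trade-off to leading order.

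The lower bounds do not cover computational security, secrets shared between sensors, or parties that store qubits and measure them adaptively. The leakage guarantee in Theorem 2 concerns measurements that are independent of the keys. In closed loop, decryption errors enter later states, and we make no claim about the joint secrecy of the resulting trajectory. Extending Theorem 1 to quantum memories, and Theorem 4 to stored keys, are natural next problems.

## Appendix A: Proof of Theorem 1

### A.1 Two known inequalities

Let $(S,\hat S)$ be one key pair. Call $U$ a *transcript* if it consists of the public coins and messages of a finite conversation between a holder of $S$ and a holder of $\hat S$. Both may use private coins. Put
$$J(U)=I(S;\hat S)-I(S;\hat S\mid U).$$
If the holder of $S$ sends a further message $F$, then $F$ and $\hat S$ are independent given $(S,U)$. Hence
$$J(U,F)=J(U)+I(F;\hat S\mid U). \tag{4}$$
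The symmetric identity holds for the other party, so $J(U)\ge0$ for every transcript.

**Fact 1 (symmetric strong data processing [9, 10]).** *For every key length and every transcript, $J(U)\le\eta\,I(U;S,\hat S)$.*

Public coins are covered by conditioning on them. A real-valued final message is covered by taking finer and finer quantizations, since $(S,\hat S)$ takes finitely many values.

**Fact 2 (sharp Young inequality [15], in entropy form [16]).** *Let $\phi(a)=a\log a$, and let $c_1,c_2,c_3\in(0,1)$ have sum $2$. If $Z,V\in\mathbb R^T$ have a joint density and the entropies below are finite, then*
$$h(Z,V)\le c_1h(Z)+c_2h(V)+c_3h(Z+V)+\frac T2\sum_{j=1}^3\big[\phi(1-c_j)-\phi(c_j)\big].$$

### A.2 Reduction to one sensor

Put $Z_i=K_ix_i$ and $W=\sum_iZ_i$, and define
$$U_i=(\Omega,\Pi,X_{<i},\hat S_{>i}),\qquad Y_i=\mathsf E\Big[\sum_{j>i}Z_j\ \Big|\ \Omega,\Pi,X_{\le i},\hat S_{>i}\Big],$$
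$$r_i=I(U_i;X_i\mid\hat S_i)+I(U_i;\hat S_i\mid X_i),\qquad D_i=\tfrac1T\,\mathsf E\|Z_i+Y_i-Y_{i-1}\|^2 .$$
Here $Y_i$ is defined for $0\le i\le n$, and $Y_n=0$. The choice of $U_i$ is the standard direct-sum embedding [14].

**Lemma 2.**

*(a) $U_i$ is a transcript for $(S_i,\hat S_i)$, in which the other entries of $X_i$ are among the private coins of the holder of $S_i$.*

*(b) $Y_{i-1}$ is a function of $(U_i,\hat S_i)$, and $Y_i$ is a function of $(U_i,X_i)$. Moreover, $I(Z_i;U_i,Y_i)\le TL$.*

*(c) $\sum_iD_i\le D$ and $\sum_ir_i\le TR$.*

*Proof.* (a) Take $(\Omega,X_{<i},\hat S_{>i})$ as public coins. The holder of $X_i$ privately samples $X_{>i}$ given $\hat S_{>i}$, and simulates the sensors and the controller. The holder of $\hat S_i$ privately samples $\Xi$, and $\hat S_{<i}$ given $X_{<i}$, and simulates the actuator.

(b) The first two claims hold by definition. For the third, fix $\Omega$ and write $X=(X_1,\dots,X_n)$. Each event $\{\Pi=\pi\}$ is a rectangle
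$$\{X\in\mathcal A_\pi\}\cap\{(\hat S,\Xi)\in\mathcal B_\pi\}.$$
Membership in $\mathcal A_\pi$ depends on $X_i$ only through the ciphertexts that sensor $i$ sends along $\pi$.

Given $(X_{\le i},\hat S_{>i})$, the variables $X_{>i}$ and $(\hat S_{\le i},\Xi)$ are independent. Conditioning on a rectangle preserves this, so
$$X_{>i}\ \text{and}\ (\hat S_{\le i},\Xi)\ \text{are independent given}\ (\Omega,\Pi,X_{\le i},\hat S_{>i}). \tag{5}$$
The conditional law of $X_{>i}$ is its law given $\hat S_{>i}$, conditioned on the section of $\mathcal A_\Pi$ at $X_{\le i}$. This section depends on $X_i$ only through $C_i$. Thus $Y_i$ is a function of $(U_i,C_i)$, and (1) gives $I(Z_i;U_i,Y_i)\le TL$.

(c) Let $\mathcal F_i$ be generated by $(\Omega,\Pi,\hat S,\Xi,X_{\le i})$. By (5),
$$\mathsf E[W\mid\mathcal F_i]=\sum_{j\le i}Z_j+Y_i .$$
The increments $Z_i+Y_i-Y_{i-1}$ of this martingale are orthogonal and sum to $W-Y_0$. The output $u$ is $\mathcal F_0$-measurable, so
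$$T\sum_iD_i=\mathsf E\|W-Y_0\|^2\le\mathsf E\|W-u\|^2\le TD .$$

For the rate, we have
$$TR\ge H(\Pi\mid\Omega)\ge I(\Pi;X\mid\hat S,\Omega)+I(\Pi;\hat S\mid X,\Omega). \tag{6}$$
Indeed, under the chain rule each message contributes to only one of the last two terms, and by at most its entropy given $\Omega$ and the earlier messages. Independence across sensors gives
$$I(\Pi;X\mid\hat S,\Omega)=\sum_iI(\Omega,\Pi,X_{<i},\hat S_{\ne i};X_i\mid\hat S_i)\ge\sum_iI(U_i;X_i\mid\hat S_i),$$
$$I(\Pi;\hat S\mid X,\Omega)=\sum_iI(\Omega,\Pi,X_{\ne i},\hat S_{>i};\hat S_i\mid X_i)\ge\sum_iI(U_i;\hat S_i\mid X_i).$$
Adding these proves the claim. ∎

### A.3 The inequality for one sensor

**Lemma 3.** *Let $U$ be a transcript for a key pair $(S,\hat S)$. Let $X$ consist of $S$ and some private coins of its holder. Let $Z\in\mathbb R^T$ be a square-integrable function of these coins, with entropy power $N>0$. Let $Y$ and $Y'$ be square-integrable functions of $(U,X)$ and $(U,\hat S)$, respectively. Suppose that $D>0$ and*
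$$I(Z;U,Y)\le TL,\qquad\mathsf E\|Z+Y-Y'\|^2\le TD.$$
*Then $r=I(U;X\mid\hat S)+I(U;\hat S\mid X)$ satisfies*
$$\frac rT\ge\theta\Big[\frac12\log\frac ND-\psi(L)\Big]. \tag{7}$$
*If $Y=0$, then also*
$$\frac rT\ge\frac{1+\theta}2\log\frac ND-\theta L. \tag{8}$$

*Proof.* We may assume that $r<\infty$.

*Step 1: extend the transcript.* We have $I(X;\hat S)=I(S;\hat S)$ and $I(X;\hat S\mid U)=I(S;\hat S\mid U)$. The chain rule therefore gives $I(U;X,\hat S)=r+J(U)$. Since $Z$ is independent of the keys,
$$I(U,Z;S,\hat S)=I(U;S,\hat S\mid Z)\le r+J(U)-I(U;Z).$$
Let $V$ be computed from $(U,X)$ and fresh coins. Then $(U,Z,V)$ is again a transcript. By (4) and Fact 1,
$$J(U)+I(Z,V;\hat S\mid U)\le\eta\big[r+J(U)-I(U;Z)+I(V;S,\hat S\mid U,Z)\big].$$
Since $J(U)\ge0$ and $\eta<1$, it follows that
$$\eta\big(r-I(U;Z)\big)\ge I(Z,V;\hat S\mid U)-\eta\,I(V;S,\hat S\mid U,Z). \tag{9}$$

Taking $V$ constant gives $r\ge(1+\theta)I(Z;U,\hat S)-\theta I(U;Z)$. If $Y=0$, then
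$$I(Z;U,\hat S)\ge h(Z)-h(Z-Y'\mid U,\hat S)\ge\frac T2\log\frac ND .$$
This proves (8).

*Step 2: choose $V$.* Let $V=Y+G$, where $G$ is independent Gaussian noise of variance $\eta D/\epsilon$ per coordinate. Then $\mathsf E\|Z+V-Y'\|^2\le TD/\epsilon$. Consequently,
$$I(Z,V;\hat S\mid U)\ge I(Z+V;\hat S\mid U)\ge h(Z+V\mid U)-\frac T2\log\frac{2\pi eD}\epsilon,$$
$$I(V;S,\hat S\mid U,Z)\le h(V\mid U,Z)-\frac T2\log\frac{2\pi e\eta D}\epsilon .$$
Substituting in (9) gives
$$\eta r\ge h(Z+V\mid U)-\eta\,h(V\mid U,Z)-\frac{\epsilon T}2\log(2\pi eD)+\frac T2\big[\phi(\epsilon)+\phi(\eta)\big]. \tag{10}$$

*Step 3: apply Young's inequality.* Fix $\mu>0$, and put $\lambda=\epsilon(1+\mu)$ and $a=\lambda+\eta>1$. We apply Fact 2 conditionally on $U$, with
$$(c_1,c_2,c_3)=(a-\epsilon,\ \lambda,\ 1)/a .$$
All the conditional entropies are finite. They are bounded above through second moments, and below by $h(Z\mid U)\ge h(Z)-TL$ and by the presence of $G$.

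Multiply by $a$, and substitute
$$h(Z,V\mid U)=h(Z\mid U)+h(V\mid U,Z),\qquad h(V\mid U)=h(V\mid U,Z)+I(Z;V\mid U).$$
The result is
$$h(Z+V\mid U)-\eta\,h(V\mid U,Z)\ge\epsilon\,h(Z\mid U)-\lambda I(Z;V\mid U)-\frac T2\big[\phi(\epsilon)+\phi(\eta)+\Gamma\big], \tag{11}$$
where
$$\Gamma=\phi(a)-\phi(a-\epsilon)-\phi(\lambda)+\phi(\lambda-\epsilon)=\epsilon\int_0^1\log\Big(1+\frac1{\theta(\mu+t)}\Big)dt .$$

Since $\lambda>\epsilon$ and $I(Z;U,V)\le I(Z;U,Y)\le TL$, we have
$$\epsilon\,h(Z\mid U)-\lambda I(Z;V\mid U)\ge\epsilon\,h(Z)-\lambda TL .$$
Combining this with (10) and (11) yields
$$\frac{\eta r}T\ge\frac\epsilon2\log\frac ND-\epsilon(1+\mu)L-\frac\Gamma2 .$$
Dividing by $\eta$ and optimizing over $\mu$ proves (7). ∎

### A.4 Completion of the proof

By Lemma 2, Lemma 3 applies to each sensor with $K_i\ne0$, with $Y=Y_i$ and $Y'=Y_{i-1}$. For such a sensor $D_i>0$, because otherwise (7) would hold for every $D>0$ and $r_i$ would be infinite. Summing (7), and using $r_i\ge0$ and Lemma 2(c), proves Theorem 1.

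It remains to check (2). The inequality $\psi(L)\ge L$ is immediate. The claims at $L=0$ follow by taking $\mu$ large.

For $L>0$, put $y=1-4^{-L}$ and $\mu=1/y-1$. Then $\mu L=L/(4^L-1)\le\frac12\log e$. Also $\mu+t\ge t/y$ on $[0,1]$, so the integrand defining $\psi$ is at most $\log(1+y/\theta)+\log(1/t)$. Hence
$$\psi(L)\le L+\tfrac12\log(1+y/\theta)+\log e=w_0(L)+\log e .\qquad∎$$

## Appendix B: Proof of Theorem 2

### B.1 Proof of Lemma 1

Write $\delta_p=\delta(1-p)+(1-\delta)p$. As $\delta\uparrow1/2$, the ratio $(1-h_2(\delta))/(1-h_2(\delta_p))$ tends to $1+\theta$. We can therefore choose $\delta<1/2$, $\delta'\in(\delta_p,1/2)$ and $\nu>0$ such that
$$\kappa_1=h_2(\delta')-h_2(\delta)+2\nu,\qquad\kappa_2=1-h_2(\delta')-3\nu$$
are positive and $\kappa_1/\kappa_2<\theta'$. Let $k=\lceil\ell/\kappa_2\rceil$.

For large $k$, there is a linear code $\mathcal C\subset\mathbb F_2^k$ with covering radius at most $\delta k$ and dimension at most $k(1-h_2(\delta)+\nu)$ [17]. By the sphere-covering bound, its dimension is at least $k(1-h_2(\delta))$.

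Fix a minimum-weight leader for each coset. The sensor subtracts from $S$ the leader of its coset, obtaining a word $F$ that is uniform on $\mathcal C$. By Hoeffding's inequality, $F$ lies within distance $\delta'k$ of $\hat S$ with probability tending to one. Since $\hat S$ is uniform, the expected number of codewords within that distance is at most $2^{k(\kappa_1-\nu)}$.

Let $\Phi:\mathcal C\to\mathbb F_2^{\lceil k\kappa_1\rceil}$ be a uniformly random linear map. The probability that another of these codewords has the same image as $F$ is at most $2^{-k\nu}$. Fix a map that does at least this well. The helper string $\Phi(F)$ has at most $\theta'\ell$ bits for large $\ell$, and it lets the actuator recover $F$ with probability tending to one.

Finally, $\dim\ker\Phi\ge k(\kappa_2+\nu)-1\ge\ell$. Choose a linear map $\Psi:\mathcal C\to\mathbb F_2^\ell$ whose restriction to $\ker\Phi$ is onto. Then $\Psi(F)$ is uniform and independent of $\Phi(F)$. ∎

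### B.2 Rate

We have $c\le w+\frac12\log w+7\le8w$.

*Case 1.* There are at most $1+n\theta/w$ groups. Each has $pd\le pw/\theta+p\le w$, so $b\le w+\log w+8$. Each sensor needs $Tb$ reconciled bits. By Lemma 1, the rate is at most
$$c+8n\theta+n\theta'(w+\log w+8).$$
In this case $w_0(L)\le1/2$, so the stated bound holds for $\theta'$ close to $\theta$.

*Case 2.* Here $4^{w_0(L)}\le2(4^L-1)/\epsilon$ and $p\le\epsilon/2$. Thus $108p\rho^2\le540\cdot4^{-w_0(L)}$, and $b\le(w-w_0(L))^++6$.

The sum of the three reconciled parts takes at most $3\cdot2^b$ values. The Knuth–Yao algorithm [18] samples it exactly from fair bits. Its expected consumption is less than the entropy plus two, and hence less than $b+3.6$ bits.

Each sensor reserves $T(b+4)$ reconciled bits and continues with private coins if they run out. The masks then have exactly the prescribed law. By the law of large numbers, the probability of running out tends to zero. The rate is at most $c+n\theta'\big((w-w_0(L))^++10\big)$, which is within the stated bound for $\theta'$ close to $\theta$.

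### B.3 Leakage

A sensor's masks are i.i.d. over time, and independent of its helper string, its measurements and $\Omega$. In Case 1 they are uniform modulo $M$, so the leakage is zero.

In Case 2, consider the density $f$ of a sum of three uniform variables on $[0,1]$. On each outer third of its support, $f'^2/f=2$. On the middle third, $f(x)=\frac34-(x-\frac32)^2\ge\frac12$. Its Fisher information is therefore at most $4+\frac23<5$, and that of a mask $m$ is at most $5/\rho^2$.

For a standard Gaussian $x$, de Bruijn's identity and Stam's inequality [19] give
$$I(x;x+m)=h(x+m)-h(m)\le\frac{\log e}2\int_0^1\frac{dt}{\rho^2/5+t}=\frac12\log\Big(1+\frac5{\rho^2}\Big)=L .$$
Reduction modulo $M$ cannot increase this information.

### B.4 Accuracy

First give the actuator the true reconciled parts of all masks. Fix a time step and a group of size $d$, and let $W\sim\mathcal N(0,d)$ be the sum of its measurements. The actuator obtains $\hat W$, the reduction of $W+e$ to $[-M/2,M/2)$. Here $e$ is the sum of the mask errors and the dithered quantization error. These errors are symmetric and independent of each other and of $W$.

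By (3) and the choice of $b$, each mask error has variance at most $4^{-w}/36$. The quantization error has variance $M^24^{-c}/12\le d4^{-w}/36$. Hence $\mathsf Ee^2\le d4^{-w}/18$.

Suppose that $|W|\le M/4$. If $|e|<M/4$, then $\hat W-W=e$. Otherwise $|\hat W-W|\le3M/4\le3|e|$. If instead $|W|>M/4$, then $|\hat W-W|\le3|W|$.

Since $\mathsf E[W^2\exp(W^2/4d)]=2^{3/2}d$, we obtain, for $w\ge1$,
$$\mathsf E(\hat W-W)^2\le9\,\mathsf Ee^2+9\cdot2^{3/2}d\exp(-25w/4)\le\tfrac34d4^{-w}.$$
The errors of different groups are independent, and they have mean zero by symmetry. The total mean-square error is thus at most $\frac34n4^{-w}$.

The actual output differs from this ideal output only if some reconciliation fails or some reserve runs out. The probability of that event tends to zero as $T\to\infty$. Both outputs are bounded independently of $T$. For large $T$, the actual error is therefore at most $n4^{-w}$ at every step. ∎

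## Appendix C: Proof of Theorem 3

The upper bound is Theorem 2. For the lower bound, take any realization with accuracy $w$ and leakage $L$, and use the notation of Appendix A.2. By (6) and the Gaussian rate-distortion bound,
$$TR\ge I(W;\Omega,\Pi,\hat S)\ge I(W;Y_0)\ge Tw. \tag{12}$$

Let $d=\min\{n,\lceil1/(\theta w)\rceil\}$, and regard the last $d$ sensors as one. Its key is the concatenation of their keys, and its contribution is the sum of their measurements. By the chain rule and (1), its leakage is at most $dL$. The proof of Lemma 2 applies to the resulting $n-d+1$ sensors, with $dL$ in place of $L$ for the merged one.

The merged sensor comes last, so its $Y$ is zero. Apply (8) to it and (7) to the others. Since $L\le\psi(L)$,
$$R\ge\frac12\sum_i\omega_i\log\frac{N_i}{D_i}-n\theta\psi(L),\qquad\sum_iD_i\le n4^{-w}.$$
Here $(\omega_i,N_i)=(1+\theta,d)$ for the merged sensor, and $(\omega_i,N_i)=(\theta,1)$ for the others. The total weight satisfies
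$$\omega=\sum_i\omega_i=1+n\theta-(d-1)\theta\ge1+n\theta-1/w\ge n\theta .$$
The log-sum inequality gives
$$\frac12\sum_i\omega_i\log\frac{N_i}{D_i}\ge\omega w+\frac12\sum_i\omega_i\log\frac{\omega N_i}{n\omega_i}.$$

In the last sum, the terms of the unmerged sensors are nonnegative. The merged term is zero if $d=n$. If $d<n$, then $\theta d\ge1/w$, so
$$\frac{n(1+\theta)}{\omega d}\le\frac{1+\theta}{\theta d}\le\min\{2w,\ 1+1/\theta\}.$$
The merged term is then at least $-\log(2w)-\theta\log(1+1/\theta)\ge-\log w-3$. Therefore
$$R\ge w+n\theta\big(w-\psi(L)\big)-\tfrac12\log w-3 .$$
Together with (2) and (12), this gives
$$R\ge w+n\theta\big(w-w_0(L)\big)^+-n\theta\log e-\tfrac12\log w-3,$$
which implies the stated lower bound. ∎

## Appendix D: Proof of Theorem 4

Fix $t\ge1$ and condition on the history through $u(t-1)$. If $s(t-1)\ne0$, the coordinates of $\mathbf x(t)$ are independent Gaussians of variance $s(t-1)^2$. They are also independent of the fresh keys. Theorem 1 applies with $T=1$, $L=0$ and $N_i=K_i^2s(t-1)^2$. Averaging over the history gives
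$$\mathsf E\big(u(t)-\mathbf K\mathbf x(t)\big)^2\ge\mathcal D_{\mathbf K}(R)\,\mathsf Es(t-1)^2. \tag{13}$$

Put $V_t=\mathsf E\,\mathbf x(t)^\top\mathbf P\mathbf x(t)$ and $q_t=\mathsf E\big(\mathbf x(t)^\top\mathbf Q\mathbf x(t)+\gamma u(t)^2\big)$. Under either hypothesis, the state has finite second moments. So does $u(t)$, because $\mathbf B\ne0$. Completing the square with the Riccati equation gives
$$q_t+V_{t+1}=V_t+\Upsilon\,\mathsf E\big(u(t)-\mathbf K\mathbf x(t)\big)^2+\operatorname{tr}\mathbf P\cdot\mathsf Es(t)^2. \tag{14}$$

For (i), sum (14) over $t$, apply (13), and use the boundedness of $V_t$.

For (ii), we have $\mathsf Es(t)^2=\sigma^2q_t$. Put $\beta=\sigma^2\Upsilon\mathcal D_{\mathbf K}(R)$. By (13) and (14), for $t\ge1$,
$$V_{t+1}+\beta q_t\ge V_t+\beta q_{t-1}+(\sigma^2\operatorname{tr}\mathbf P+\beta-1)\,q_t .$$
If $\sigma^2\operatorname{tr}\mathbf P+\beta\ge1$, then for all $t\ge1$,
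$$V_{t+1}+\beta q_t\ge V_1\ge s(0)^2\operatorname{tr}\mathbf P>0 .$$
This contradicts $\mathsf E\|\mathbf x(t)\|^2\to0$. ∎

## References

[1] Z. Ren, D. Quevedo, S. Sukkarieh and G. Shi. Quantum encrypted control of networked systems. arXiv:2512.03434, 2025.

[2] K. Kogiso and T. Fujita. Cyber-security enhancement of networked control systems using homomorphic encryption. *IEEE Conference on Decision and Control*, 2015.

[3] M. Schulze Darup, A. B. Alexandru, D. E. Quevedo and G. J. Pappas. Encrypted control for networked systems: An illustrative introduction and current challenges. *IEEE Control Systems Magazine* 41(3), 2021.

[4] H.-J. Ding, R.-B. Wu and Q.-C. Zhao. Networked control systems secured by quantum key distribution. arXiv:1805.09015, 2018.

[5] Y. Mi, Z. Ren, L. Wang, D. E. Quevedo and G. Shi. Explicit model predictive control with quantum encryption. arXiv:2603.22653, 2026.

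[6] C. Castelluccia, E. Mykletun and G. Tsudik. Efficient aggregation of encrypted data in wireless sensor networks. *MobiQuitous*, 2005.

[7] R. A. Chou, J. Kliewer and A. Yener. Private sum computation: Trade-offs between communication, randomness, and privacy. arXiv:2602.06238, 2026.

[8] I. Csiszár and P. Narayan. Common randomness and secret key generation with a helper. *IEEE Transactions on Information Theory* 46(2), 2000.

[9] J. Liu, P. Cuff and S. Verdú. Secret key generation with limited interaction. *IEEE Transactions on Information Theory* 63(11), 2017.

[10] U. Hadar, J. Liu, Y. Polyanskiy and O. Shayevitz. Communication complexity of estimating correlations. *ACM Symposium on Theory of Computing*, 2019.

[11] A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM Journal on Computing* 41(5), 2012.

[12] P. Sawettamalya and H. Yu. Gap-majority lemmas in communication complexity. arXiv:2607.07396, 2026.

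[13] P. Sawettamalya. An optimal gap-majority lemma for bounded-round communication. arXiv:2610.22313, 2026.

[14] M. Braverman and A. Rao. Information equals amortized communication. *IEEE Transactions on Information Theory* 60(10), 2014.

[15] W. Beckner. Inequalities in Fourier analysis. *Annals of Mathematics* 102, 1975.

[16] E. A. Carlen and D. Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geometric and Functional Analysis* 19, 2009.

[17] G. D. Cohen. A nonconstructive upper bound on covering radius. *IEEE Transactions on Information Theory* 29(3), 1983.

[18] D. E. Knuth and A. C. Yao. The complexity of nonuniform random number generation. In *Algorithms and Complexity: New Directions and Recent Results*, Academic Press, 1976.

[19] A. J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control* 2, 1959.
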